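\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dy}{\vdash_{\mathit{dy}}}
\newcommand{\da}{\vdash_{a}}
\newcommand{\rec}[1]{\langle #1\rangle}
\newcommand{\tg}[1]{\mathsf{#1}}
\newcommand{\Pub}{\mathit{Pub}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\Step}{\Phi_{\mathrm{step}}}
\newcommand{\First}{\Phi_{\mathrm{first}}}
\newcommand{\Last}{\Phi_{\mathrm{last}}}

\title{Unbounded insecurity for assertions is undecidable,\\ even with tags and without cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
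Ramanujam, Sundararajan and Suresh proved that insecurity for a bounded number of sessions is in NP when Dolev-Yao agents send existentially quantified equalities as well as terms. For protocols that send only terms, a sufficient number of sessions can be computed if ciphertexts are tagged and messages do not depend on one another cyclically. We show that this fails for assertions. With fresh nonces and unboundedly many sessions, insecurity is undecidable for tagged acyclic protocols with three roles, in which the only nontrivial formula sent says that two ciphertexts have the same key.

We then locate the cause, within a class of tagged acyclic protocols that we call \emph{layered}. If each formula sent mentions at most one non-constant ciphertext, exponentially many sessions suffice. If each role that generates a nonce has one step, doubly exponentially many suffice and can be necessary, and for same-key formulas the problem is EXPSPACE-complete. Finally, with same-key formulas and the session bound written in binary, bounded insecurity is NEXPTIME-complete for two layers. For terms it is in NP for any fixed number of layers.
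\end{abstract}

\section{Introduction}

\subsection{Background}
In the Dolev-Yao model~\cite{DY83}, messages are terms and the network belongs to an intruder. The \emph{insecurity problem} asks whether some run lets the intruder derive a given secret. It is undecidable in general~\cite{DLMS04}, and NP-complete for a bounded number of sessions~\cite{RT03}.

Ramanujam, Sundararajan and Suresh model certificates by \emph{assertions}: formulas that are sent like terms, and from which any recipient may draw conclusions~\cite{RSS17}. They proved that the bounded problem stays in NP when assertions use equality and existential quantification~\cite{RSS22,RSS23}. By that measure, assertions cost nothing.

\subsection{Removing the bound on sessions}
A procedure for $K$ sessions proves a protocol secure only if we know that $K$ sessions are enough. For terms, many results supply such a $K$~\cite{Lowe99,RS05,ADK14,Fro15,CCD15,CDS21,CDD22}. The recent ones~\cite{CCD15,CDS21,CDD22} allow fresh nonces and rest on two hypotheses. Ciphertexts meant for different purposes cannot be confused, which is ensured by \emph{tagging} them. And the dependencies between sends and receives are \emph{acyclic}. The idea is that each receive needs only boundedly many earlier sends, so acyclicity bounds the whole attack.

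It is natural to try to improve the theorem of~\cite{RSS22} in the same way. The next example shows the obstacle.

\begin{example}\label{ex:chain}
Write $\rec{\tau;a,b}$ for the encryption of the tag $\tau$ and the values $a,b$ under a key that the intruder does not know. Write $c\sim c'$ for the assertion
\[
\exists y\,y'\,r.\ (c,c')\bowtie(\{y\}_r,\{y'\}_r),
\]
which says that $c$ and $c'$ have the same key. We call it a \emph{link}. Consider two roles, where $\beta\Rightarrow\alpha$ means ``receive $\beta$, then send $\alpha$'', $\ast$ is a dummy message, and $n$ is fresh:
\begin{align*}
\eta_1 &:\quad \ast\Rightarrow\rec{\tg{id};n};\qquad \rec{\tg{id};x}\Rightarrow\rec{\tg{cell};n,x}\\
\eta_2 &:\quad (\rec{\tg{cell};z,z'},\rec{\tg{id};z},\rec{\tg{id};z'})\Rightarrow\rec{\tg{id};z}\sim\rec{\tg{id};z'}.
\end{align*}
There is no cycle: $\tg{id}$ feeds $\tg{cell}$, and both feed the link. With $\eta_1$ the intruder can build a list $n_0,\dots,n_L$, and with $\eta_2$ it gets a link for each adjacent pair. It can then derive $\rec{\tg{id};n_0}\sim\rec{\tg{id};n_L}$. This assertion has constant size, but its derivation uses $L$ sessions of $\eta_2$.
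\end{example}

The question is whether such long chains can be \emph{necessary} for an attack, and if so, how long they can be.

\subsection{Our contribution}
We work in the basic system of~\cite{RSS22}, with equality and existential quantification only, and with fresh nonces. We consider \emph{layered} protocols (Definition~\ref{def:layered}). Their ciphertexts are tagged tuples under one secret key, and no key or nonce is ever revealed. Their steps are arranged in $d$ layers, and a step receives only ciphertexts and certificates produced in lower layers.

Our main result, Theorem~\ref{thm:main}, is that insecurity is undecidable for layered protocols. Three roles and four layers suffice. Each tag is used to encrypt at just one place in the protocol, and just one link is sent and one received. Hence the number of sessions in a smallest attack has no computable bound. A variant applies to re-encryption certificates and the formulation of vote secrecy proposed in~\cite{RSS22} (Corollary~\ref{cor:vote}).

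With a single certifying role, every link in a chain passes the same conjunction of equality tests, so the chain cannot follow the branches of a program. We use its length as a \emph{space bound} instead. The tests force all configurations in the computation of a counter machine to be represented by one nonce. This is contradictory exactly when the chain is too short for the computation.

The construction needs a certificate about two ciphertexts, and a role that receives a message after releasing a nonce. We show that insecurity for layered protocols becomes decidable if either is removed. In the table, $N$ is the size of the input.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{5.6cm}|p{4.4cm}|p{4.6cm}|}
\hline
Layered protocols & Sessions in a smallest attack & Insecurity\\ \hline
Terms only & at most $(N+2)^d$ & decidable\\ \hline
At most one non-constant ciphertext in each certificate sent & at most $2^{O(Nd)}$ & decidable\\ \hline
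Roles that generate nonces have one step & at most $2^{2^{O(d\log N)}}$, and sometimes $2^{2^{\Omega(N)}}$ & decidable; EXPSPACE-complete for links\\ \hline
One link sent, $d=4$ & no computable bound & undecidable\\ \hline
\end{tabular}
\end{center}

Assertions also have a cost in the bounded problem, once $K$ is written in binary. For two-layer protocols with links it is NEXPTIME-complete (Theorem~\ref{thm:two}), and so is not in NP. For terms and any fixed number of layers it is in NP (Theorem~\ref{thm:unary}). This is consistent with~\cite{RSS22}, whose algorithm is polynomial in the value of $K$.

\subsection{Related Work: Acyclicity and Transitivity}
The closest results are those of~\cite{RSS22,RSS23}, which treat assertions with bounded sessions, and of~\cite{CDS21,CDD22}, which treat terms with unbounded sessions. We know of no earlier work on session bounds for protocols with assertions. Layered protocols are a simple syntactic class modelled on the hypotheses of the latter papers. We prove the terms-only bound for this class directly. The use of nonces as pointers comes from undecidability proofs such as~\cite{DLMS04}, where roles consume one another's outputs in a loop.

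Baget, Bienvenu, Mugnier and Rocher~\cite{BBMR15} show that one transitivity rule makes acyclic sets of existential rules undecidable. There, transitivity closes a cycle among the rules, so derived facts trigger further rules indefinitely. Here the derived link is read once, in the last layer. Undecidability from reachability along pointers is familiar from program schemes and transitive-closure logics~\cite{LPP70,IRRSY04,MMV19}.

We use four other known ideas. Post~\cite{Post47} observed that deterministic computations can safely be made symmetric. Theorem~\ref{thm:two} uses the classical two-head automaton for Post's correspondence problem~\cite{Ros66}. Theorem~\ref{thm:stateless} uses Skolemization~\cite{Mar09} and repeated squaring of a set of names~\cite{CGP12}, both standard for existential rules.

\subsection{Organization of the paper}
Section~\ref{sec:model} recalls the proof system, and Section~\ref{sec:deriv} determines what it can derive about ciphertexts that cannot be opened. Section~\ref{sec:prot} defines layered protocols. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:bounds} proves the quantitative results. Section~\ref{sec:future} lists open questions. Two routine proofs are in the appendices.

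\section{The Dolev-Yao model: terms and assertions}\label{sec:model}

\subsection{Terms}
Terms are built from names and variables by pairing $(t,u)$ and encryption $\{t\}_j$, where $j$ is a key or a variable. Keys are names, and all our keys are symmetric. Tuples are pairs nested to the right. We write $S\dy t$ if $t$ can be obtained from $S$ by forming and splitting pairs, and by encrypting and decrypting with derivable keys.

A finite set $\Pub$ of \emph{public} names, which includes $\ast$, $0$ and $1$, is known to everybody. All other names are \emph{secret}. We fix a secret key $k$.

\subsection{Assertions and their proof system}
An assertion has the form $\exists x_1\dots x_m.\ t\bowtie u$, where $\bowtie$ denotes equality. Bound variables are renamed apart as needed. A \emph{state} $(S;A)$ consists of a set of terms and a set of assertions. The relation $(S;A)\da\alpha$ is generated by the following rules~\cite[Table~2]{RSS22}, where $f$ is pairing or encryption.
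\begin{itemize}
\item $\tg{ax}$: infer any member of $A$. \quad $\tg{eq}$: infer $t\bowtie t$ if $S\dy t$.
\item $\tg{sym}$ and $\tg{trans}$: symmetry and transitivity of $\bowtie$.
\item $\tg{cons}$: from $t_0\bowtie u_0$ and $t_1\bowtie u_1$ infer $f(t_0,t_1)\bowtie f(u_0,u_1)$.
\item $\tg{proj}$: from $f(t_0,t_1)\bowtie f(u_0,u_1)$ infer $t_i\bowtie u_i$, if $S$ derives $t_0,t_1,u_0$ and $u_1$.
\item $\exists\tg{i}$: from $\alpha[t/x]$ infer $\exists x.\alpha$, if $S\dy t$ and each occurrence of $x$ in $\alpha$ is \emph{abstractable}. This means that $S$, together with $x$ and the bound variables of $\alpha$, derives every subterm on the path to that occurrence, and the siblings of these subterms within the same side of the equality.
\item $\exists\tg{e}$: from $(S;A)\da\exists x.\alpha$ and $(S\cup\{x\};A\cup\{\alpha\})\da\gamma$ infer $(S;A)\da\gamma$, if $x$ is not free in $S$, $A$ or $\gamma$.
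\end{itemize}
Call a closed assertion \emph{true} if it holds in the free algebra generated from the names by two binary operations. Two facts follow at once by induction on derivations.

\begin{obs}\label{obs:basic}
Let $(S;A)$ and $(S';A')$ have no free variables, let $\alpha$ be closed, and suppose $(S;A)\da\alpha$.
\begin{enumerate}
\item If every member of $A$ is true, then $\alpha$ is true.
\item Suppose $S'$ derives every term in $S$, and every member of $A\setminus A'$ has the form $t\bowtie t$ with $S'\dy t$. Then $(S';A')\da\alpha$.
\end{enumerate}
\end{obs}

\section{Derivability from sealed terms}\label{sec:deriv}

\begin{definition}
A \textbf{seal} is a ground term $\{t\}_j$ whose key $j$ is secret. A term is \textbf{clean} if it is built from variables, public names and seals by pairing, and by encryption under public keys or variables. Its \emph{seals} are those used as leaves in this construction. An assertion or state is clean if its terms are.
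\end{definition}

Let $h$ be any map from seals to ground terms. It extends to clean terms, assertions and states: replace each of their seals $c$ by $h(c)$. The side conditions of $\tg{proj}$ and $\exists\tg{i}$ keep a derivation from looking inside a seal. This gives the following lemma, proved in Appendix~\ref{app:replace}.

\begin{lemma}[Replacement]\label{lem:replace}
Let $(S;A)$ be clean and $(S;A)\da\alpha$. Then $\alpha$ is clean, each seal of $\alpha$ is a seal of $(S;A)$, and $(hS;hA)\da h\alpha$ for every $h$.
\end{lemma}

Several links can be combined into one assertion by concatenating their tuples, keeping their bound variables distinct. We call the result a \emph{linking certificate}. In the next lemma, all links are between seals with key $k$.

\begin{lemma}[Links]\label{lem:link}
Let $(S;A)$ be clean and have no free variables. Suppose $A$ consists of assertions $t\bowtie t$ and of linking certificates whose seals are derivable from $S$. Let $G$ be the undirected graph whose edges are the links in $A$. A linking certificate $\beta$ is derivable from $(S;A)$ iff, for each link $c\sim c'$ of $\beta$, there is a walk of positive length from $c$ to $c'$ in $G$.
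\end{lemma}
\begin{proof}
Suppose the walks exist. Open the certificates in $A$ by $\exists\tg{e}$ and split their tuples by $\tg{proj}$. Each edge then has a key variable $r$, and each endpoint $e$ of that edge satisfies $e\bowtie\{y\}_r$ for some variable $y$. Two edges meeting at $e$ give $\{y\}_r\bowtie\{y'\}_{r'}$. All four variables have been added to $S$, so $\tg{proj}$ gives $r\bowtie r'$. Thus the key variables along a walk are provably equal. By $\tg{cons}$ and $\tg{trans}$ we get $c\bowtie\{y\}_r$ and $c'\bowtie\{y''\}_r$ with the same $r$. Now $\beta$ follows by $\tg{cons}$ and $\exists\tg{i}$. Its right side is built from variables alone, so all positions there are abstractable.

Conversely, suppose some link $c\sim c'$ of $\beta$ has no such walk. If $c\neq c'$, let $h$ re-encrypt every seal in the component of $c$ under a different secret key. If $c=c'$, then $c$ lies on no edge, and we put $h(c)=\ast$. In both cases $h$ fixes all other seals. Every member of $hA$ is true and $h\beta$ is false. By Lemma~\ref{lem:replace} and Observation~\ref{obs:basic}, $\beta$ is not derivable.
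\end{proof}

For $c\neq c'$, this argument applies to any further rules that remain sound under such a re-encryption. So the lemma does not reflect a weakness of the proof system.

Links are symmetric. We recover a direction from them as follows.

\begin{obs}\label{obs:orient}
In a directed graph, suppose $v'$ has no successor, and every vertex except possibly $v$ has at most one. Then every simple path from $v$ to $v'$ in the underlying undirected graph is directed towards $v'$.
\end{obs}
\begin{proof}
The last edge must enter $v'$. Unless its other endpoint is $v$, that endpoint has no other successor, so the preceding edge enters it. Continue backwards.
\end{proof}

\section{Layered protocols and the insecurity problem}\label{sec:prot}

A \emph{protocol} is a finite set of \emph{roles}, each a sequence of \emph{steps} $\beta\Rightarrow\alpha$. A term $t$ is communicated as $t\bowtie t$. A free variable that first occurs in a send is a \emph{nonce variable}. A \emph{session} is a prefix of a role in which the nonce variables are replaced by \emph{nonces}. These are secret names that are distinct from one another, from the nonces of other sessions, and from the names in the protocol.

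A \emph{run} is an interleaving of finitely many sessions, with a ground substitution $\sigma$ for their remaining variables. The intruder starts in state $(\Pub;\varnothing)$. Each send adds to this state the assertion sent and its maximal subterms without quantified variables, instantiated by $\sigma$. For each receive $\beta$, the assertion $\sigma(\beta)$ must be derivable from the intruder's current state. Each send must be derivable by its sender, without $\sigma$, from $\Pub$, the secret keys of the protocol, its nonces and what it has received.

This is the model of~\cite[Section~4]{RSS22}, with freshness of nonces made explicit. An \emph{attack} on a closed assertion $\gamma$ is a run after which the intruder derives $\gamma$. The \textbf{insecurity problem} asks whether there is an attack, and the \textbf{$K$-bounded} problem whether there is one with at most $K$ sessions. The latter is solvable in nondeterministic time polynomial in $K$ and the size of the input~\cite[Section~5]{RSS22}. That algorithm begins by guessing the sessions, so freshness does not affect it.

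We use messages of a restricted form. A \textbf{record} $\rec{\tau;a_1,\dots,a_m}$ is the term $\{(\tau,a_1,\dots,a_m)\}_k$. Its \emph{tag} $\tau$ is a public name that determines $m\geq0$. In a protocol, each \emph{entry} $a_i$ is a public name or a free variable. We also call instances of these terms records.
\begin{itemize}
\item A \textbf{plain message} is a tuple of records, public names and, in receives only, variables.
\item A \textbf{certificate} is an assertion $\exists\vec y.\,(c_1,\dots,c_m)\bowtie(p_1,\dots,p_m)$, where the $c_i$ are records, the $p_i$ are built from $\vec y$ and public names, and the left side is an instance of the right side.
\end{itemize}
An honest agent knows $k$, so it knows every subterm of such a send and can derive the send by $\tg{eq}$ and $\exists\tg{i}$. We may therefore ignore the condition on senders. A step \textbf{creates} a record if the record occurs in its send, but in no receive of the role up to and including that step.

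\begin{definition}\label{def:layered}
A protocol is \textbf{layered}, with $d$ layers, if its messages are plain messages or certificates, and its steps can be assigned layers in $\{1,\dots,d\}$ so that:
\begin{enumerate}
\item[(L1)] layers increase strictly along each role;
\item[(L2)] a step that creates a record with tag $\tau$ is below every step whose receive contains a record with tag $\tau$;
\item[(L3)] a step that sends a certificate is below every step that receives one.
\end{enumerate}
It is \textbf{uniquely tagged} if, for each tag, a record with that tag is created at only one place. For a layered protocol, the secret $\gamma$ is a closed plain message or a closed certificate.
\end{definition}

Let $N$ be the number of symbols in the protocol, $\gamma$ and $\Pub$. We may assume $d\leq N$. In a run of a layered protocol the intruder's state is always clean, and its seals are the records sent so far.

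\begin{lemma}[Origin]\label{lem:origin}
In an attack on a layered protocol, each record in a received message or in $\gamma$ was created at an earlier step. A ground plain message is derivable once its records have been sent and its other components are derivable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:replace}, a received record occurs in an earlier send. Take the first such send. If its step did not create the record, the record was received before that send, and so was sent earlier still. This is a contradiction. The second claim follows by $\tg{eq}$.
\end{proof}

\begin{lemma}[Renaming]\label{lem:rename}
Let $\rho$ map ground terms to names, fixing public names and sending compound terms to $\ast$. In an attack on a layered protocol, apply $\rho$ to the values of all variables, including nonce variables. Then all receives and $\gamma$ remain derivable.
\end{lemma}
\begin{proof}
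Let $h$ apply $\rho$ to each entry of a record. It maps the old states and received certificates to the new ones, and it fixes $\gamma$. Lemma~\ref{lem:replace} handles these derivations. In a plain receive, the records have still been sent earlier. A variable outside the records had a clean ground value, which was a public name or a compound term. Its new value is therefore public.
\end{proof}

Taking $\rho$ to be the identity on names, we get an \textbf{atomic} attack with the same sessions, in which all values are names. By Lemma~\ref{lem:origin}, (L1), (L2) and induction, a value received in layer $\ell$ of an atomic attack is a public name or a nonce generated below layer $\ell$.

\section{Insecurity is undecidable}\label{sec:undec}

We first turn a counter machine into three sets of conditions on a pointer structure. We then turn each set into a receive.

\subsection{Preliminaries}
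A two-counter machine $M$ has a finite set $Q$ of states, each carrying one instruction. The instruction halts, or increments a counter and goes to $q'$, or tests a counter. A test decrements the counter and goes to $q'$ if it is positive, and goes to $q''$ otherwise. The computation starts in the configuration $(q_0,0,0)$.

Call $M$ \emph{bounded} if its first counter stays bounded during the computation. The halting problem reduces to boundedness. Given a counter machine, add a counter for the number of steps, and apply Minsky's simulation by two counters~\cite{Min67}. Between simulated steps, the first counter holds a product of prime powers whose exponents are the simulated counters. So it is bounded iff the given machine halts.

Fix $M$. Let $Q^+$ consist of $Q$ and a new symbol $\bar q$ for each state $q$ that tests the first counter. The set of \emph{pointers} is $\Pi=Q^+\cup\{\tg{s},\tg{p},\tg{f},\tg{e}\}$. We think of $\tg{s}$ and $\tg{p}$ as successor and predecessor, of $\tg{f}$ as one unit of the second counter, and of $\tg{e}$ as an end marker.

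\begin{definition}
A \textbf{heap} is a set $H$ with a colouring $\col:H\to\{0,1\}$ and a map $z\mapsto z\cdot a$ from $H$ to $H$ for each $a\in\Pi$. Words over $\Pi$ act from left to right. For such words $u$ and $v$, the \textbf{condition} $u\doteq v$ holds at $z$ if $z\cdot u=z\cdot v$. The condition $\col(u)=i$ holds at $z$ if $z\cdot u$ has colour $i$.
\end{definition}

\subsection{Ladders}
Each non-halting state $q$ contributes the following \emph{instruction equations}.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Instruction of $q$ & Equations\\ \hline
increment the first counter & $q\doteq\tg{s}q'$\\
test the first counter & $q\doteq\tg{p}\bar q$,\quad $\bar q\doteq q'$\\
increment the second counter & $q\doteq q'\tg{f}$\\
test the second counter & $q\tg{f}\doteq q'$,\quad $q\tg{e}\doteq q''\tg{e}$\\ \hline
\end{tabular}
\end{center}
We define three sets of conditions.
\begin{itemize}
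\item $\Step$ consists of $\col(\varepsilon)=0$, the equation $\tg{sp}\doteq\varepsilon$, and all instruction equations.
\item $\First$ consists of $\col(q_0\tg{e})=0$, and of $\tg{p}\bar q\doteq q''$ for each $q$ that tests the first counter.
\item $\Last$ consists of $\col(\varepsilon)=1$, and of $a\doteq\varepsilon$ for each $a\in Q^+\cup\{\tg{f},\tg{e}\}$.
\end{itemize}

\begin{definition}
A \textbf{ladder} of length $L$ in a heap is a sequence $z_0,\dots,z_L$ such that $\First$ holds at $z_0$, $\Last$ holds at $z_L$, and for each $i<L$, $\Step$ holds at $z_i$ and $z_{i+1}=z_i\cdot\tg{s}$.
\end{definition}

\begin{lemma}\label{lem:sound}
If some heap has a ladder of length $L$, then the first counter of $M$ is always less than $L$.
\end{lemma}
\begin{proof}
Represent a configuration $(q,i,j)$ with $i\leq L$ by the element $z_i\cdot q\tg{f}^j\tg{e}$. We claim that when $i<L$, the next configuration is represented by the same element.

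For the instructions on the second counter, this is immediate from their equations at $z_i$. For an increment of the first counter, $z_i\cdot q=z_{i+1}\cdot q'$. For a test of the first counter with $i>0$, we have $z_i\cdot\tg{p}=z_{i-1}\cdot\tg{sp}=z_{i-1}$, and so
\[
z_i\cdot q=z_i\cdot\tg{p}\bar q=z_{i-1}\cdot\bar q=z_{i-1}\cdot q'.
\]
For such a test with $i=0$, we have $z_0\cdot q=z_0\cdot\tg{p}\bar q=z_0\cdot q''$ by $\First$. This proves the claim.

The initial configuration is represented by an element of colour $0$. By $\Last$, every configuration with $i=L$ is represented by $z_L$, which has colour $1$. So the first counter never takes the value $L$.
\end{proof}

\begin{lemma}\label{lem:complete}
If the first counter of $M$ is always less than $L$, then some finite heap has a ladder of length $L$.
\end{lemma}
\begin{proof}
We build an infinite structure, take a quotient, and cut it down.

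Take elements $z_{-1},\dots,z_L$, and an element $[i,u]$ for each $-1\leq i<L$ and each word $u$ consisting of a symbol of $Q^+$ followed by a word over $\{\tg{f},\tg{e}\}$. Put
\[
z_i\cdot\tg{s}=z_{i+1}\ \ (i<L),\qquad z_i\cdot\tg{p}=z_{i-1}\ \ (i\geq0),\qquad z_i\cdot q=[i,q]\ \ (i<L,\ q\in Q^+).
\]
All other pointers of the $z_i$ lead to $z_L$. Put $[i,u]\cdot a=[i,ua]$ for $a\in\{\tg{f},\tg{e}\}$, and $[i,u]\cdot a=z_L\cdot a$ for the other pointers $a$.

For each instruction equation $u\doteq v$, each $0\leq i<L$ and each $w\in\{\tg{f},\tg{e}\}^*$, draw an arrow from $z_i\cdot uw$ to $z_i\cdot vw$. Do the same for the equations of $\First$, with $i=0$. These last arrows start at the elements $[-1,\bar qw]$. Inspecting the left sides shows that at most one arrow leaves any element. No arrow leaves $z_L$, and no arrow touches $z_i$ for $i<L$.

Suppose there is an arrow from $x$ to $y$. For $a\in\{\tg{f},\tg{e}\}$ there is then an arrow from $x\cdot a$ to $y\cdot a$. For any other $a$, we have $x\cdot a=z_L\cdot a=y\cdot a$. So the equivalence generated by the arrows respects all pointers, and we can form the quotient. Give colour $1$ to the class of $z_L$ and colour $0$ to all other classes.

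All conditions for $z_0,\dots,z_L$ to be a ladder now hold by construction, except possibly $\col(q_0\tg{e})=0$ at $z_0$. If that failed, the arrows would lead from $[0,q_0\tg{e}]$ to $z_L$, by Observation~\ref{obs:orient}. But these arrows trace the computation of $M$. They visit $[i,q\tg{f}^j\tg{e}]$ for each configuration $(q,i,j)$, with one extra stop at $[i-1,\bar q\tg{f}^j\tg{e}]$ during a test of the first counter. They could reach $z_L$ only by incrementing the first counter from $L-1$, which never happens.

Finally, keep only the classes of $z_i\cdot u$, where $0\leq i\leq L$ and $u$ is a prefix of a word in one of the conditions. Redirect to $z_L$ every pointer that leaves this finite set. The conditions at $z_0,\dots,z_L$ do not use the redirected pointers.
\end{proof}

\subsection{The protocol}
A record $\rec{\tg{cell};z,w,(x_a)_{a\in\Pi}}$ will say that $z$ has colour $w$ and that $z\cdot a=x_a$ for each $a$.

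Let $\Phi$ be one of the three sets of conditions, and let $W$ be the set of prefixes of the words in $\Phi$. Take a variable $x_u$ for each $u\in W\cup W\Pi$, and a variable $w_u$ for each $u\in W$. Form the tuple of records
\[
\rec{\tg{cell};x_u,w_u,(x_{ua})_{a\in\Pi}}\qquad(u\in W).
\]
Identify $x_u$ with $x_v$ for each equation $u\doteq v$ in $\Phi$, and replace $w_u$ by $i$ for the condition $\col(u)=i$. Call the result $\pat(\Phi)$.

Suppose every record in an instance of $\pat(\Phi)$ describes an element of a heap correctly, and let $z$ be the value of $x_\varepsilon$. By induction on $u$, the value of $x_u$ is $z\cdot u$. Hence $\Phi$ holds at $z$. Conversely, if $\Phi$ holds at $z$, then $x_u\mapsto z\cdot u$ and $w_u\mapsto\col(z\cdot u)$ define such an instance.

The protocol $\mathit{Pr}_M$ has three roles. Below, $n$ is a nonce variable, and $\pat'$ is $\pat$ with primed variables.
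\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|r@{\ $\Rightarrow$\ }l|}
\hline
Role & Layer & \multicolumn{2}{c|}{Step}\\ \hline
Cell & 1 & $\ast$ & $\rec{\tg{id};n}$\\
 & 2 & $\bigl(w,\ (\rec{\tg{id};x_a})_{a\in\Pi}\bigr)$ & $\rec{\tg{cell};n,w,(x_a)_{a\in\Pi}}$\\ \hline
Certifier & 3 & $\bigl(\pat(\Step),\rec{\tg{id};x_\varepsilon},\rec{\tg{id};x_{\tg{s}}}\bigr)$ & $\rec{\tg{id};x_\varepsilon}\sim\rec{\tg{id};x_{\tg{s}}}$\\ \hline
Judge & 3 & $\bigl(\pat(\First),\pat'(\Last)\bigr)$ & $\ast$\\
 & 4 & $\rec{\tg{id};x_\varepsilon}\sim\rec{\tg{id};x'_\varepsilon}$ & $\rec{\tg{win}}$\\ \hline
\end{tabular}
\end{center}
Each plain receive is read as one flat tuple. The secret is $\gamma=\rec{\tg{win}}$. The protocol is layered and uniquely tagged, since the Certifier creates no record.

\begin{theorem}\label{thm:main}
With fresh nonces and unboundedly many sessions, insecurity is undecidable for uniquely tagged layered protocols with three roles, four layers and one nonce variable, in which one link is sent, one link is received, and all other messages are plain. No computable function of $N$ bounds the number of sessions in a smallest attack on such a protocol.
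\end{theorem}
\begin{proof}
We show that $\mathit{Pr}_M$ has an attack iff $M$ is bounded.

Suppose $M$ is bounded. By Lemma~\ref{lem:complete} there is a finite heap with a ladder $z_0,\dots,z_L$, where $L\geq1$. The intruder starts one Cell session for each element, and we identify the element with the nonce of that session. Once it holds all the $\tg{id}$ records, the intruder completes these sessions with the colours and pointers of the heap. It then runs the Certifier at $z_0,\dots,z_{L-1}$. By Lemma~\ref{lem:link} it derives $\rec{\tg{id};z_0}\sim\rec{\tg{id};z_L}$, and so it can complete a Judge session.

Conversely, take any attack. By Lemma~\ref{lem:origin}, all $\tg{id}$ and $\tg{cell}$ records received were created by Cell sessions, so their pointer entries are nonces. By freshness, each nonce is the first entry of at most one $\tg{cell}$ record. These records therefore define a heap on the nonces. We read any colour other than $1$ as $0$, and fill in the data of unfinished sessions arbitrarily.

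Some Judge session is completed. Let $z$ and $z'$ be its values of $x_\varepsilon$ and $x'_\varepsilon$. Then $\First$ holds at $z$ and $\Last$ holds at $z'$. By Lemma~\ref{lem:link}, the links sent connect $\rec{\tg{id};z}$ to $\rec{\tg{id};z'}$. Each of these links joins the records of $y$ and $y\cdot\tg{s}$, for some $y$ at which $\Step$ holds. Direct it from $y$ to $y\cdot\tg{s}$. Every nonce has at most one successor, and $z'$ has none, because its colour is $1$. By Observation~\ref{obs:orient}, a simple path from $z$ to $z'$ is a ladder. By Lemma~\ref{lem:sound}, $M$ is bounded.

A computable bound on sessions would reduce insecurity to the $K$-bounded problem, which is decidable.
\end{proof}

It does not help to forbid links between records with the same tag. Let the Certifier link both $\rec{\tg{id};x_\varepsilon}$ and $\rec{\tg{id};x_{\tg{s}}}$ to a new record $\rec{\tg{mid};x_\varepsilon}$. This only subdivides each edge, so the reduction remains correct.

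\subsection{An application to vote secrecy}
In~\cite[Section~6]{RSS22}, a voter certifies that two ciphertexts contain the same vote. Vote secrecy says that the intruder cannot derive an assertion naming the vote in a given ciphertext. For ballots $\{0\}_z$ carrying the vote $0$, these assertions can be written as
\[
\mathit{same}(z,z')=\exists y\,r\,r'.\,(\{0\}_z,\{0\}_{z'})\bowtie(\{y\}_r,\{y\}_{r'}),
\qquad
\mathit{open}(z)=\exists r.\,\{0\}_z\bowtie\{0\}_r.
\]
Let nonces be keys, and let $k_0$ be another secret key. Take the role Cell together with the three one-step roles
\[
\pat(\First)\Rightarrow\mathit{same}(k_0,x_\varepsilon),\quad
\pat(\Step)\Rightarrow\mathit{same}(x_\varepsilon,x_{\tg{s}}),\quad
\pat(\Last)\Rightarrow\mathit{open}(x_\varepsilon).
\]
Here no honest agent receives a ballot or a certificate.

\begin{corollary}\label{cor:vote}
For these protocols, with fresh nonces and unboundedly many sessions, it is undecidable whether the intruder can derive $\mathit{open}(k_0)$.
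\end{corollary}
\begin{proof}
By induction along a run, the intruder's state is clean, received records come from Cell sessions, and ballot keys are nonces or $k_0$. So the run defines a heap as before. Consider the graph on these keys whose edges are the assertions $\mathit{same}(z,z')$ that were sent.

If $k_0$ is connected to a key whose ballot was opened, then $\mathit{open}(k_0)$ is derivable. The derivation is that of Lemma~\ref{lem:link}, projecting to plaintexts in place of keys. Otherwise, let $h$ replace $\{0\}_z$ by $\{1\}_z$ for every $z$ in the component of $k_0$. All assertions sent stay true and $\mathit{open}(k_0)$ becomes false, so it is not derivable.

By Observation~\ref{obs:orient}, a simple path from $k_0$ to an opened key consists of $k_0$ followed by a ladder. Conversely, a ladder in a finite heap gives a run with such a path. Now apply Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
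\end{proof}

\section{How many sessions an attack needs}\label{sec:bounds}

\subsection{Two layers, and session bounds in binary}
If we give up unique tags and allow several links, two layers are enough. We also gain exact control of the number of sessions.

\begin{theorem}\label{thm:two}
Consider protocols with two layers and fresh nonces, in which every receive is plain, every certificate sent is a linking certificate, and $\gamma$ is a link. Their insecurity problem is undecidable. Their $K$-bounded problem, with $K$ given in binary, is NEXPTIME-complete.
\end{theorem}
\begin{proof}
Let $(u_i,v_i)_{i\in I}$ be an instance of Post's correspondence problem, with nonempty words over $\Sigma$. A \emph{solution} is a word $u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r}$ with $r\geq1$.

We define a deterministic automaton with two heads, over the alphabet $\Lambda=(\Sigma\times I)\cup\{\$\}$. Its states are $\tg{init}$, $\tg{end}$, $\tg{stop}$, and the pairs $[u,v]$ of a suffix of some $u_i$ and a suffix of some $v_j$. A transition reads the letter under the \emph{active} head and advances that head. Head~2 is active in $\tg{end}$ and in the states $[\varepsilon,v]$ with $v\neq\varepsilon$. Head~1 is active elsewhere. The transitions are
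\begin{gather*}
\delta(q,(a,i))=[u,v_i]\quad\text{if } q\in\{\tg{init},[\varepsilon,\varepsilon]\}\text{ and } u_i=au,\\
\delta([au,v],(a,i))=[u,v],\qquad \delta([\varepsilon,av],(a,i))=[\varepsilon,v],\\
\delta([\varepsilon,\varepsilon],\$)=\tg{end},\qquad \delta(\tg{end},\$)=\tg{stop}.
\end{gather*}
Start in $\tg{init}$, with both heads on the first letter of a finite or infinite word. If $\tg{stop}$ is reached, the $\Sigma$-components of the letters before the first $\$$ spell a solution. Every solution arises in this way.

For each $b\in\Lambda$ the protocol has a role
\[
\ast\Rightarrow\rec{\tg{id};n};\qquad(\rec{\tg{id};x},\rec{\tg{id};y},\rec{\tg{id};z})\Rightarrow\alpha_b.
\]
The certificate $\alpha_b$ contains the link $\rec{\tg{start}}\sim\rec{\tg{init};n,n}$. For each transition $\delta(q,b)=q'$ it also contains
\[
\rec{q;n,y}\sim\rec{q';x,y}\ \text{ if head 1 is active in $q$},\qquad
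\rec{q;z,n}\sim\rec{q';z,x}\ \text{ otherwise}.
\]
When $q'=\tg{stop}$, the right-hand record is just $\rec{\tg{stop}}$. The secret is $\rec{\tg{start}}\sim\rec{\tg{stop}}$. We claim that there is an attack with at most $K$ sessions iff there is a solution of length less than $K$.

Given a solution of length $\ell$, take an accepted word $b_0\cdots b_\ell$ with $b_\ell=\$$. For each $i$, start a session of the role for $b_i$, with nonce $n_i$. Put $n_{\ell+1}=n_\ell$. Each head reads each position exactly once. In session $i$, let $x$ be $n_{i+1}$. Let $y$ be the nonce for the position of head~2 when head~1 reads position $i$, and let $z$ be the nonce for the position of head~1 when head~2 reads it. The links then include a path from $\rec{\tg{start}}$ to $\rec{\tg{stop}}$, and Lemma~\ref{lem:link} gives an attack.

Conversely, in an attack, direct all links sent from left to right. Each vertex other than $\rec{\tg{start}}$ has at most one successor, because the link leaving it must come from the session that owns the nonce under the active head. By Lemma~\ref{lem:link} and Observation~\ref{obs:orient}, there is a directed path from some $\rec{\tg{init};n_0,n_0}$ to $\rec{\tg{stop}}$. As long as the session of $n_i$ is complete, let $b_i$ be its letter and $n_{i+1}$ its value of $x$. The path is an accepting computation on $b_0b_1\cdots$. Let $b_\ell$ be the first $\$$, so that there is a solution of length $\ell$. The nonces $n_0,\dots,n_\ell$ are distinct, since a repetition would produce an earlier $\$$. So the attack has more than $\ell$ sessions. This proves the claim, and undecidability.

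The textbook reduction from Turing machines to Post's problem~\cite{HU79} runs in polynomial time and also applies to nondeterministic machines. Its instance is solvable iff the machine accepts. Acceptance within $T$ steps, for $T$ at least the input length, gives a solution of length $O(T^2)$. For exponential $T$ this bound has polynomially many digits, which gives NEXPTIME-hardness. Membership follows from the algorithm of~\cite{RSS22}.
\end{proof}

\subsection{Certificates about one ciphertext}
Call a certificate \textbf{unary} if at most one of its records $c_1,\dots,c_m$ contains a variable. Such a certificate can describe the contents of a ciphertext, or relate it to fixed ciphertexts.

\begin{theorem}\label{thm:unary}
Suppose a protocol with $d$ layers has an attack.
\begin{enumerate}
\item If all messages and $\gamma$ are plain, there is an attack with at most $(N+2)^d$ sessions.
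\item If every certificate sent is unary, there is an attack with $2^{O(Nd)}$ sessions.
\end{enumerate}
Insecurity is therefore decidable in both cases. In the first case, for fixed $d$, the $K$-bounded problem is in NP even with $K$ in binary.
\end{theorem}
\begin{proof}
Treat $\gamma$ as a final receive in layer $d+1$. We give each receive in the attack a \emph{support}: a set of at most $B$ earlier steps, all in lower layers, whose sends suffice to derive it. Start with the support of $\gamma$. Whenever a step is included, include also its support and the preceding step of its session. The included steps form an attack. Layers decrease at each stage, so there are at most $\sum_{i=1}^d(B+1)^i\leq(B+2)^d$ of them.

Assume that the attack is atomic. A plain receive is supported by the steps that created its records, by Lemma~\ref{lem:origin} and (L2). This gives the first claim, with $B=N$.

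Now let $\beta$ be a received certificate, instantiated as in the attack. Call the certificates in the sends of the protocol \emph{templates}. An instance of a non-closed template $\alpha$ is determined by the value $c$ of its one non-ground record, and we write it as $\alpha(c)$. The \emph{type} of a record $c$ is the set of non-closed templates $\alpha$ for which $\alpha(c)$ has been sent so far. Let $R$ consist of the records of $\beta$, and of the ground records of those templates that have had an instance sent. Then $|R|\leq N$.

For each nonempty type that occurs outside $R$, choose a representative record of that type. Define $h$ to fix $R$, to map each other record of nonempty type to its representative, and to map all remaining seals to $\ast$. The support of $\beta$ consists of:
\begin{itemize}
\item a step creating each record of $\beta$;
\item a step sending each closed template that has been sent;
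\item a step sending $\alpha(c)$, for each $c$ that is in $R$ or is a representative, and each $\alpha$ in the type of $c$.
\end{itemize}
These are at most $2N+N(N+2^N)$ steps. They lie in lower layers by (L2) and (L3).

Let $(S;A)$ be the state from which $\beta$ was derived. Since $h\beta=\beta$, Lemma~\ref{lem:replace} gives $(hS;hA)\da\beta$. We have $h(\alpha(c))=\alpha(h(c))$ for each $\alpha(c)$ in $A$, so the support sends every certificate in $hA$. Each value of $h$ is either $\ast$ or a record sent by the support. So the terms in $hS$, and the plain messages in $hA$, are derivable from $\Pub$ and the sends of the support. By Observation~\ref{obs:basic}, so is $\beta$. This gives the second claim, with $B=2^{O(N)}$.

Decidability follows from that of the $K$-bounded problem. For the last statement, replace $K$ by $\min(K,(N+2)^d)$.
\end{proof}

\subsection{Stateless nonce generation}
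Call a protocol \textbf{stateless} if every role that generates a nonce has only one step. Every protocol with one layer is stateless, so the next theorem also shows that undecidability needs at least two layers.

\begin{theorem}\label{thm:stateless}
For stateless layered protocols, the following hold.
\begin{enumerate}
\item If there is an attack, there is one with $2^{2^{O(d\log N)}}$ sessions. Hence insecurity is decidable.
\item There is a family of such protocols, with links as the only certificates, whose smallest attacks have $2^{2^{\Omega(N)}}$ sessions.
\item If all certificates in the protocol and in $\gamma$ are linking certificates, insecurity is EXPSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The upper bound on sessions.} Take an atomic attack, and define $\rho$ on its nonces in the order in which they are generated. If role $\eta$ generates a nonce for the variable $n$ after receiving the values $\vec u$, map that nonce to a \emph{canonical} nonce named $[\eta,n,\rho\vec u]$. By Lemma~\ref{lem:rename}, all derivations survive this renaming.

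Two sessions now generate the same nonce only if they have the same role and the same values. Merge identical sessions, keeping the earliest copy of each step. These copies occur in the right order, and later copies added nothing to the intruder's state. The result is an attack in which nonces are fresh again.

Let $D_\ell$ count the public names and the canonical nonces generated in layers up to $\ell$. Then $D_0\leq N$ and $D_\ell\leq D_{\ell-1}+N D_{\ell-1}^N$. Hence $D_d\leq N^{(N+2)^d}$. There are at most $ND_d^N$ distinct sessions, which proves the first claim.

\emph{The lower bounds.} Describe a deterministic machine on $2^m$ tape cells by a local rule $F$. Configurations are words of length $2^m$ over an alphabet $\Gamma$. In one step, a letter $a$ with neighbours $l$ and $r$ becomes $F(l,a,r)$, where a missing neighbour is read as $\#$. The initial configuration is the letter $\tg{a}_0$ followed by blanks $\square$. The accepting configuration is $\tg{a}_1$ followed by blanks, and is its own successor. Given $F$, and $m$ in unary, acceptance is EXPSPACE-hard: build the input into the machine, and let it erase its tape before accepting.

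All roles have one step. The first receives $\ast$ and sends the records
\[
\rec{\tg{word}_0;a},\qquad\rec{\tg{pad}_0;a,a},\qquad\rec{\tg{next}_0;a,F(l,a,r),l,a,a,r}
\]
for all $a\in\Gamma$ and $l,r\in\Gamma\cup\{\#\}$. In the other roles, italic entries are variables, and $n$ is a nonce variable. For each $i<m$ there are three roles:
\begin{align*}
(\rec{\tg{word}_i;x},\rec{\tg{word}_i;y})&\Rightarrow(\rec{\tg{word}_{i+1};n},\rec{\tg{cat}_{i+1};n,x,y}),\\[1mm]
(\rec{\tg{cat}_{i+1};u,x,y},\rec{\tg{pad}_i;x,a},\rec{\tg{pad}_i;y,\square})&\Rightarrow\rec{\tg{pad}_{i+1};u,a},\\[1mm]
(\rec{\tg{cat}_{i+1};u,x,y},\rec{\tg{next}_i;x,x',l,a,b,a'},\quad&\\
\rec{\tg{cat}_{i+1};u',x',y'},\rec{\tg{next}_i;y,y',b,a',b',r})&\Rightarrow\rec{\tg{next}_{i+1};u,u',l,a,b',r}.
\end{align*}
Finally, there are the roles
\begin{align*}
\rec{\tg{next}_m;u,u',\#,a,b,\#}&\Rightarrow\rec{\tg{node};u}\sim\rec{\tg{node};u'},\\
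\rec{\tg{pad}_m;u,\tg{a}_j}&\Rightarrow\rec{\tg{end}_j}\sim\rec{\tg{node};u}\qquad(j=0,1).
\end{align*}
The secret is $\rec{\tg{end}_0}\sim\rec{\tg{end}_1}$. The protocol is stateless and has $2m+2$ layers.

Let each letter denote itself, and let the nonce $n$ in $\rec{\tg{cat}_{i+1};n,x,y}$ denote the concatenation of the words denoted by $x$ and $y$. By Lemma~\ref{lem:origin} and induction on $i$, the records of a run have the following meanings, for words of length $2^i$.
\begin{itemize}
\item $\rec{\tg{pad}_i;x,a}$: the word $x$ is $a$ followed by blanks.
\item $\rec{\tg{next}_i;x,x',l,a,b,r}$: the word $x$ begins with $a$ and ends with $b$, and it becomes $x'$ in one step when its neighbours are $l$ and $r$.
\end{itemize}
By the same induction, the intruder can obtain a name for every word of each length $2^i$, and all correct records about these names. So if the machine accepts, Lemma~\ref{lem:link} gives an attack.

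Conversely, an attack yields a simple path from $\rec{\tg{end}_0}$ to $\rec{\tg{end}_1}$, and each edge comes from a different session. The inner vertices denote an undirected walk from the initial to the accepting configuration. This walk contains a simple path. By Observation~\ref{obs:orient}, applied without the loop at the accepting configuration, that path is the computation. So the machine accepts, and the number of sessions is at least its running time.

This proves EXPSPACE-hardness. For the second claim, fix a rule $F$ that counts through all binary strings on its tape before accepting. Then $N=O(m)$, and the running time is $2^{2^{\Omega(m)}}$. Membership in EXPSPACE is proved in Appendix~\ref{app:space}.
\end{proof}

\section{Future Work}\label{sec:future}
Our lower bounds apply to every class of protocols that contains the examples above. Our upper bounds are proved only for layered protocols. It would be useful to extend Theorems~\ref{thm:unary} and~\ref{thm:stateless} to the nested ciphertexts and session keys allowed in~\cite{CDS21}, and to the richer assertions of~\cite[Section~6]{RSS22}.

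The Certifier links two ciphertexts that both exist already. A voter who re-encrypts a ballot links an existing ciphertext to a fresh one. We do not know how many sessions are needed when roles may have state but every certificate is of this second kind. A good bound would let the algorithm of~\cite{RSS22} verify such protocols for any number of sessions.

\appendix
\section{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
First suppose that $S$ is clean and $S\dy t$. We claim that $t$ is clean, that its seals are seals of $S$, and that $hS\dy ht$. We use induction on the derivation. A derivable key is clean, so it is public or a variable. Hence no rule builds or opens a seal, and $h$ commutes with every rule used.

We now use induction on the derivation of $\alpha$. The cases $\tg{ax}$, $\tg{sym}$ and $\tg{trans}$ are immediate, and $\tg{eq}$ follows from the claim.
\begin{itemize}
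\item $\tg{cons}$: The four component terms are clean, so none of them is a secret key. The two new terms are therefore clean and are not seals, and $h$ commutes with their construction.
\item $\tg{proj}$: The four component terms are derivable, so they are clean and neither side of the premise is a seal. Thus $h$ acts on the premise componentwise. The claim preserves the side condition.
\item $\exists\tg{i}$: Let the conclusion be $\exists x.\beta$, with premise $\beta[t/x]$. The witness $t$ is derivable, hence clean. A side of $\beta$ that contains $x$ is derivable from $S$ and some variables, by abstractability. A side without $x$ is a side of the premise. So $\beta$ is clean and has no new seals. Seals and their images are ground, so $h(\beta[t/x])=(h\beta)[ht/x]$. The subterms on a path to $x$, and their siblings, do not lie strictly inside a seal. Hence $h$ maps them to the corresponding subterms of $h\beta$, and the claim preserves the side conditions.
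\item $\exists\tg{e}$: By induction, the assertion being opened is clean and has no new seals. The same is then true of the extended state in the second premise, so induction applies to that premise too. Since $h$ introduces no variables, the condition on the opened variable is preserved. \qed
\end{itemize}

\section{The EXPSPACE algorithm for Theorem~\ref{thm:stateless}}\label{app:space}
A \emph{canonical step} is a step of a role, with values for the variables that occur up to that step. We require its nonces to be canonical, and each value received in layer $\ell$ to be public or a canonical nonce of a lower layer. The name of a canonical nonce is a tree of depth at most $d$ and branching $O(N)$. So a canonical step can be written in exponential space.

Call a canonical step \emph{enabled} if two conditions hold. The preceding step of its role, if there is one, is enabled with the same values. And its receive is derivable from $\Pub$ and the sends of the enabled steps in lower layers.

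There is an attack iff $\gamma$ is derivable from the sends of all enabled steps. In one direction, take the attack with canonical nonces built in the proof of Theorem~\ref{thm:stateless}. All its steps are enabled, by induction on layers. For a plain receive this uses Lemma~\ref{lem:origin} and (L2), and for a certificate it uses Lemma~\ref{lem:link} and (L3). In the other direction, take one session ending in each enabled step, and order all their steps by layer. Roles that generate nonces have one step, so each canonical nonce is generated only once. This is a run.

We test whether a step is enabled by recursion on its layer. For a plain receive, we check that the components outside records are public. For each record, we enumerate the canonical steps of lower layers, looking for an enabled one that sends it. For a linking certificate, Lemma~\ref{lem:link} reduces the test to reachability in a graph with doubly exponentially many vertices. Its edges are tested by a similar enumeration. Savitch's algorithm~\cite{Sav70} decides reachability in space quadratic in the logarithm of the number of vertices, which here is exponential space. The test for $\gamma$ is the same. The recursion has at most $d+1$ levels, so the total space is exponential. \qed

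\end{document}
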